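\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools,bbm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\sg}{\mathrm{sc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\col}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
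\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\allowdisplaybreaks

\begin{document}

\title{Optimal control of BIBO and LILO stable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether optimal control preserves BIBO stability of linear systems whose input and output spaces are separable Hilbert spaces. The answer depends on the dual property of $L^1$-to-$L^1$ (LILO) stability. If the data of an $H^\infty$ model matching problem are both BIBO and LILO stable, then the optimal cost is approached by solutions with the same two properties. No further regularity is needed, whereas BIBO stability alone does not suffice. For BIBO stable systems whose impulse response has no singular continuous part, LILO stability is equivalent to a supremum norm bound for the linear quadratic tracking control. For these systems it also guarantees that coercive Popov functions have BIBO and LILO stable spectral factors.
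\end{abstract}

\maketitle

\section{Introduction}
Controllers for distributed parameter systems are mostly designed by optimising $L^2$-norms. Actuator limits and safety requirements concern amplitudes, so one would like the resulting loop to be bounded-input-bounded-output (BIBO) stable as well. In infinite dimensions this does not even follow from exponential stability \cite[Thm.~5.1]{SWZ}.

Schwenninger and Wierzba \cite{SW} showed that with infinite-dimensional input or output spaces the dual of a BIBO stable system need not be BIBO stable, and they identified $L^1$-to-$L^1$ (LILO) stability as the dual property. Further differences from the finite-dimensional theory were found by Arora and Wierzba \cite{AW}. The purpose of this paper is to show that LILO stability is the additional hypothesis under which $L^2$-based designs retain BIBO stability.

The questions are best explained for stable rational matrix functions, where the following three facts are classical.

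\emph{First}, by the Youla parametrisation the standard problem of $H^\infty$-control becomes the model matching, or four-block, problem \cite{Fr}
\begin{equation}\label{eq:mm}
\inf_{Q\in H^\infty}\|\G_1+\G_2Q\G_3\|_\infty ,
\end{equation}
and the infimum is approached by rational, hence BIBO stable, $Q$. Our main result, Theorem~\ref{thm:Hinf}, states that on separable Hilbert spaces the infimum is approached by BIBO and LILO stable $Q$ whenever $\G_1,\G_2,\G_3$ are BIBO and LILO stable. There are no rank conditions and no further assumptions on the impulse responses. If the data are only BIBO stable, then asking for a BIBO stable closed loop can strictly increase the cost, see Example~\ref{ex:gap}.

\emph{Second}, the linear quadratic optimal control for tracking a bounded reference is bounded. For a BIBO stable system whose impulse response has no singular continuous part, we prove that such a bound holds \emph{if and only if} the system is LILO stable, see Theorem~\ref{thm:LQ}. The bound is then uniform in the horizon and persists under convex input constraints.

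\emph{Third}, a coercive Popov function has a spectral factor which is BIBO stable together with its inverse, and the optimal feedback comes from a Riccati equation. Theorem~\ref{thm:fact} gives such a factor for BIBO and LILO stable systems without singular continuous part. Corollary~\ref{cor:Riccati} deduces the Riccati equation when the state space is a Hilbert space and the observation operator is infinite-time $L^2$-admissible.

The established route to results of this kind is factorisation in a Banach algebra of impulse responses. It goes back to Gohberg and Krein \cite{GK} for integrable matrix kernels and to Gohberg and Leiterer, see \cite{GL}, for the operator-valued Wiener algebra. Its use in robust control is described in \cite{CZ}. Delays are included in the spectral factorisation of Callier and Winkin \cite{CW} and in the almost periodic Nehari theorem of Rodman, Spitkovsky and Woerdeman \cite{RSW}. The closest work we know is Mikkola's thesis \cite{Mik}, which solves linear quadratic and $H^\infty$ problems within classes of operator-valued measures made up of an integrable part and delays.

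Two obstacles arise for general BIBO and LILO stable systems. Their impulse responses need not have bounded variation in the operator norm, see Remark~\ref{rem:large}. Beceanu \cite{Bec} proved a Wiener lemma for strongly integrable kernels, but under a continuity assumption which excludes delays. Moreover, by the Wiener--Pitt phenomenon exact factorisation fails already for scalar measures, see Remark~\ref{rem:WP}. The proof of Theorem~\ref{thm:Hinf} therefore avoids exact factorisation. As far as we know, that theorem is new even for scalar systems.

\subsection{Notation}
The spaces $U$, $Y$, $Z$, with or without indices, are separable complex Hilbert spaces. Inner products are linear in the first argument, and $\C_0$ is the open right half-plane. For a vector-valued function $u$ we write $|u|$ for the function $t\mapsto\|u(t)\|$, and $\hat u(s)=\int e^{-st}u(t)\dd t$. Functions on intervals are extended by zero to $\R$. We denote by $L^2_+$ the functions in $L^2$ vanishing on $(-\infty,0)$, and by $P_+$ the orthogonal projection onto $L^2_+$.

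A \emph{symbol} is a bounded, strongly measurable function $F:i\R\to\cL(U,Y)$. Its pointwise adjoint is $F^*$, the operator $T_F$ on $L^2$ is given by $\widehat{T_Fu}=F\hat u$, and $W_F=P_+T_F|_{L^2_+}$. Functions in $H^\infty=H^\infty(\C_0,\cL(U,Y))$ are identified with their boundary symbols. We write $F\gg0$ if $F\ge\varepsilon\Id$ a.e.\ for some $\varepsilon>0$. Multiplication by $e^{i\omega t}$ is denoted by $\mathbb M_\omega$, so that
\begin{equation}\label{eq:mod}
\mathbb M_\omega^*T_F\mathbb M_\omega=T_{F(\cdot+i\omega)}.
\end{equation}

\section{System nodes and their symbols}
We use system nodes $\Sigma(A,B,C,\G)$ as in \cite{St05,SW}. Thus $A$ generates a $C_0$-semigroup $\mathbb T$ on a Banach space $X$, $B\in\cL(U,X_{-1})$, $C\in\cL(X_1,Y)$, and on some right half-plane
\begin{equation}\label{eq:transfer}
\G(s)-\G(\lambda)=(\lambda-s)\,C(s\Id-A)^{-1}(\lambda\Id-A)^{-1}B .
\end{equation}
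Transfer functions that agree on a right half-plane are identified. Consider the estimate $\|y\|_{L^p([0,t],Y)}\le c\|u\|_{L^p([0,t],U)}$ for all $t>0$ and all classical solutions with $x(0)=0$ and $u\in C_c^\infty((0,\infty),U)$. The node is \emph{BIBO stable} if this holds for $p=\infty$ and \emph{LILO stable} if it holds for $p=1$. In our setting both estimates extend to generalised solutions, by \cite[Thm.~2.8]{AW} and \cite[Prop.~5.1]{SW}.

Optimality conditions involve adjoints, so we need the same notions without causality.

\begin{definition}
A symbol $F$ is \emph{BIBO} (\emph{LILO}) if there is $c>0$ with $\|T_Fu\|_p\le c\|u\|_p$ for all $u\in L^2\cap L^p$, where $p=\infty$ ($p=1$). The class of symbols that are both BIBO and LILO is denoted by $\cB$, and $\cB_+:=\cB\cap H^\infty$.
\end{definition}

By duality, $F$ is BIBO if and only if $F^*$ is LILO. Hence $\cB$ is closed under sums, products, adjoints and the formation of block matrices.

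We say that a finite positive measure $\mu$ on $\R$ \emph{dominates} $F$ if
\[
\|(T_Fu)(0)\|^2\le(\mu*|u|^2)(0)\qquad\text{for all }u\in C_c^\infty(\R,U).
\]
Then $u(-\,\cdot)\mapsto(T_Fu)(0)$ extends to a contraction $\Lambda:L^2(\mu,U)\to Y$. Translation invariance and density give, for all $u\in L^2$ and almost every $t$,
\begin{equation}\label{eq:rep}
(T_Fu)(t)=\Lambda[u(t-\cdot)],\qquad |T_Fu|^2\le\mu*|u|^2 .
\end{equation}
In particular $F$ is BIBO and $F(i\omega)v=\Lambda[e^{-i\omega\,\cdot}v]$. Enlarging $\mu$, we can always take it to be symmetric under $t\mapsto -t$.

The converse is a form of the little Grothendieck theorem, and we claim no novelty for the argument. Related uniform integrability results for admissible operators appear in \cite{PS,APS}.

\begin{proposition}\label{prop:dom}
Every BIBO symbol is dominated by a finite measure. A system node is BIBO stable if and only if $\G$ is a BIBO symbol in $H^\infty$. It is BIBO and LILO stable if and only if $\G\in\cB_+$.
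\end{proposition}
\begin{proof}
We use Maurey's theorem \cite[Thm.~2]{Mau} in the following form. Let $(f_j)$ be a family of measurable functions on a probability space with measure $\lambda$, such that $\int(\sum|\alpha_jf_j|^2)^{1/2}\dd\lambda\le c(\sum|\alpha_j|^2)^{1/2}$ for all finitely supported scalar families $(\alpha_j)$. Then there is a strictly positive $m\in L^1(\lambda)$ with $\int|f_j|^2m^{-1}\dd\lambda\le1$ for all $j$.

If $F$ is BIBO, then $u(-\,\cdot)\mapsto(T_Fu)(0)$ extends to a bounded operator $\Lambda_0:C_0(\R,U)\to Y$. Each functional $\ip{\Lambda_0\,\cdot}{y}$ is given by a $U$-valued measure of bounded variation. Since $Y$ is separable, all these measures have densities with respect to one probability measure $\lambda$. Thus $\ip{\Lambda_0w}{y}=\int\ip{w}{k_y}\dd\lambda$ for a bounded linear map $y\mapsto k_y\in L^1(\lambda,U)$. With independent random signs $\epsilon_j$, the Khintchine--Kahane inequality gives
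\[
\int\Big(\sum|k_{y_j}|^2\Big)^{1/2}\dd\lambda\le c_1\,\mathbb E\big\|k_{\sum\epsilon_jy_j}\big\|_{L^1(\lambda,U)}\le c_2\Big(\sum\|y_j\|^2\Big)^{1/2}.
\]
Maurey's theorem, applied to the functions $|k_y|$ with $\|y\|=1$, and the Cauchy--Schwarz inequality show that $\|\Lambda_0w\|\le\|w\|_{L^2(\mu,U)}$ for $\mu=m\lambda$.

For a BIBO stable node, time invariance shows that the zero-state output for $u\in C_c^\infty((0,\infty),U)$ is $y(t)=\Lambda_0[u(t-\cdot)]$, with a bounded operator $\Lambda_0:C_0([0,\infty),U)\to Y$. The argument above applies to $\Lambda_0$. Taking Laplace transforms gives $\G(s)v=\Lambda_0[e^{-s\,\cdot}v]$, so $\G$ lies in $H^\infty$ and is dominated. Whenever $\G\in H^\infty$, the zero-state output is $T_\G u$. The remaining implications then follow from causality, translation invariance and density.
\end{proof}

Every function in $H^\infty$ is the transfer function of a system node \cite{Sal}. So $\cB_+$ is precisely the class of transfer functions of BIBO and LILO stable nodes.

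\subsection{Impulse responses}
Let $F$ be BIBO and dominated by a symmetric $\mu$. Each function $\ip{Fv}{y}$ is the Fourier transform of a unique complex measure $f_{v,y}$, which is absolutely continuous with respect to $\mu$. We call this family the \emph{impulse response} of $F$. For a bounded Borel function $\chi$, let $F_\chi$ be the symbol with impulse response $(\chi f_{v,y})$. It is obtained by replacing $\Lambda$ with $\Lambda[\chi\,\cdot\,]$, and it is dominated by $|\chi|^2\mu$.

If instead $F$ is LILO, and $\mu$ and $\Lambda$ belong to $F^*$, then
\begin{equation}\label{eq:LILOrep}
F(i\omega)v=\int e^{i\omega r}(\Lambda^*v)(r)\dd\mu(r).
\end{equation}
The same definitions apply, and $F_\chi$ is LILO. In both cases
\begin{equation}\label{eq:chi}
\|F_\chi\|_\infty\le\|\chi\|_{L^2(\mu)}.
\end{equation}
Since $F(\cdot+i\xi)=F_\chi$ for $\chi(r)=e^{-i\xi r}$, the symbol $F$ is uniformly continuous in norm. It lies in $H^\infty$ exactly if its impulse response is carried by $[0,\infty)$. In that case \eqref{eq:chi} shows that $F$ is norm continuous on $\overline{\C_0}$, and that $F(s)$ converges in norm to the constant $F(\infty):=F_{\one_{\{0\}}}$ as $\re s\to\infty$.

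The discrete, absolutely continuous and singular continuous parts $\mu_\di,\mu_\ac,\mu_\sg$ of $\mu$ are carried by the sets of a Borel partition of $\R$. Their indicator functions give a decomposition
\[
F=F_\di+F_\ac+F_\sg .
\]
It corresponds to the Lebesgue decomposition of each $f_{v,y}$, so it is independent of $\mu$ and commutes with taking adjoints. If $\mu$ and $\mu'$ dominate $F$ and $G$, then $\mu*\mu'$ dominates $FG$. Applying this to the individual parts of two BIBO symbols we find, whenever the products are defined,
\begin{equation}\label{eq:prod}
\begin{gathered}
(FG)_\di=F_\di G_\di,\\
(FG)_\sg=F_\sg G_\di\quad\text{and}\quad(GF)_\sg=G_\di F_\sg\qquad\text{if }G_\sg=0 .
\end{gathered}
\end{equation}
In particular $\cA:=\{F\in\cB:F_\sg=0\}$ is closed under sums, products and adjoints. We put $\cA_+:=\cA\cap H^\infty$.

\begin{lemma}\label{lem:high}
Given finitely many LILO symbols $F$ with $F_\sg=0$, there are $\omega_n\to\infty$ such that for each of them $F(i\omega+i\omega_n)\to F_\di(i\omega)$ strongly for all $\omega\in\R$.
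\end{lemma}
\begin{proof}
By Dirichlet's approximation theorem we can choose $\omega_n\to\infty$ with $e^{i\omega_nr}\to1$ at each of the countably many atoms $r$ of the measures in \eqref{eq:LILOrep}. Apply dominated convergence to the discrete part and the Riemann--Lebesgue lemma to the absolutely continuous part.
\end{proof}

\begin{remark}\label{rem:large}
For finite-dimensional $U$ and $Y$, the class $\cB_+$ consists of the Laplace transforms of all measures of bounded variation \cite{SWZ,SW}. In general it is larger. On $U=Y=L^2(0,1)$ consider the distributed delay $y(t,\xi)=\int_0^1|r-\xi|^{-1/4}u(t-r,\xi)\dd r$. By the Cauchy--Schwarz inequality its symbol and the adjoint symbol are dominated by a multiple of Lebesgue measure on $[-1,1]$, so the symbol lies in $\cA_+$. The impulse response assigns to an interval of length $\ell$ in $[0,1]$ an operator of norm at least $\ell^{3/4}$, so its variation is infinite.
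\end{remark}

\section{BIBO stability under \texorpdfstring{$H^\infty$}{H-infinity}-control}\label{sec:Hinf}
We first show that for BIBO stable data the two versions of \eqref{eq:mm} can have different values. The system is the transport equation of \cite[Ex.~3.1]{SW} with a modified observation. Transport systems are also behind the known anomalies in linear quadratic control \cite{WW,WZ}.

\begin{example}\label{ex:gap}
Let $k(\omega)=\frac1{2\pi}\big|\int_0^1e^{i\omega\xi}\dd\xi\big|^2$ be the Fej\'er kernel, for which $\int k(\omega)e^{i\omega t}\dd\omega=\max\{1-|t|,0\}$. The function $\eta(\omega)=2\int_0^{\omega/4}k$ satisfies $|\eta|\le1$ and $\eta(\pm\infty)=\pm1$, and its inverse Fourier transform is supported in $[-\frac14,\frac14]$. Put $m(\omega)=\frac12+\frac12\eta(\omega)\cos\frac\omega2$. On $X=L^2(0,1)$, with $U=\C$ and $Y=L^2(\R)$, consider
\begin{gather*}
\partial_tx(\xi,t)=-\partial_\xi x(\xi,t),\qquad x(0,t)=u(t),\\
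y(t)(\lambda)=\sqrt{\tfrac{m(\lambda)}{2\pi}}\int_0^1e^{i\lambda\xi}x(\xi,t)\dd\xi .
\end{gather*}
The observation operator is bounded and $x(\xi,t)=u(t-\xi)$, so the system is BIBO stable. Its transfer function $\G_0$ satisfies
\[
\|\G_0(i\omega)\|^2=(k*m)(\omega)=\tfrac12+\tfrac12\re b(\omega),\qquad b:=k*\big(\eta\,e^{-i\,\cdot/2}\big).
\]
Here $|b|\le1$ and $b(\omega)=\pm\frac12e^{-i\omega/2}+o(1)$ as $\omega\to\pm\infty$. The inverse Fourier transform of $b$ is supported in $[\frac14,\frac34]$, so $b(\omega)=e^{-i\omega/4}b_0(i\omega)$ with $b_0\in H^\infty$.

Take the BIBO stable data $\G_1=\col{\G_0}{1}$, $\G_2=\col{0}{e^{-s/4}}$ and $\G_3=1$. The squared cost of $Q$ in \eqref{eq:mm} is
\[
\gamma^2=\operatorname*{ess\,sup}_{\omega}\big(\|\G_0(i\omega)\|^2+|F(i\omega)|^2\big),\qquad F=1+e^{-s/4}Q .
\]
For $Q=-b_0/4$ the bracket equals $\frac32+\frac1{16}|b|^2$, so that $\gamma^2\le\frac{25}{16}$.

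Now let the closed loop, or equivalently $Q$, be BIBO stable. Then $F$ is the Laplace transform of a finite measure with a unit atom at $0$. Hence $|F|^2$ is the Fourier transform of a finite measure $\kappa$ with $\kappa(\{0\})\ge1$. Average the bracket over $[0,R]$ against $1+\cos\frac\omega2$, and over $[-R,0]$ against $1-\cos\frac\omega2$. As $R\to\infty$ we obtain, with both signs,
\[
\gamma^2\ge\tfrac58+\kappa(\{0\})\pm\tfrac12\kappa(\{-\tfrac12,\tfrac12\}).
\]
Therefore $\gamma^2\ge\frac{26}{16}$ for every BIBO stable closed loop. The dual problem shows the same gap for LILO stability.
\end{example}

Our aim is to exclude such a gap for data in $\cB$. We work in the class $\cE$ of uniform limits of symbols in $\cB$. Its elements are uniformly continuous, and it is invariant under translations. The $\cL(Z)$-valued elements of $\cE$ form a unital $C^*$-algebra. In particular, if such a symbol has a bounded pointwise inverse, then the inverse lies in $\cE$.

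\begin{lemma}\label{lem:dense}
Every $F\in\cE\cap H^\infty$ is a uniform limit of symbols in $\cB_+$.
\end{lemma}
\begin{proof}
For $\chi\in C_c^\infty(\R)$ write $\chi(r)=\int k(\xi)e^{-i\xi r}\dd\xi$. The formula $F_\chi=\int k(\xi)F(\cdot+i\xi)\dd\xi$ extends $F\mapsto F_\chi$ from $\cB$ to $\cE$, with norm at most $\|k\|_1$. Fix $\theta\in C_c^\infty(\R)$ equal to $1$ near $0$ and let $\chi_n(r)=\theta(r/n)-\theta(nr)$. By scaling, the maps $F\mapsto F_{\chi_n}$ are uniformly bounded. For $F\in\cB$, the symbols $F-F_{\chi_n}$ converge uniformly to a constant, by \eqref{eq:chi}. Hence the same holds for all $F\in\cE$.

Split $\chi_n=\chi_n^++\chi_n^-$ into its parts on $(0,\infty)$ and $(-\infty,0)$, both of which are test functions. If $F\in\cE\cap H^\infty$, then $F_{\chi_n^-}=0$, because the inverse Fourier transform of $F$ is supported in $[0,\infty)$. The map $F\mapsto F_{\chi_n^+}$ sends $\cB$ into $\cB_+$, and hence $\cE$ into the closure of $\cB_+$. As constants lie in $\cB_+$, the claim follows.
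\end{proof}

For the next three statements, let $H=H^*\in\cE$ be an $\cL(Z)$-valued symbol such that $W=W_H$ is invertible. For $s\in\C_0$ define $E_s:Z\to L^2_+$ by $(E_sv)(t)=e^{-\bar st}v$, $t\ge0$. Then $E_s^*u=\hat u(s)$, and $N_s=\sqrt{2\re s}\,E_s$ is an isometry. Put
\[
K(s,z)=(s+\bar z)\,E_s^*W^{-1}E_z,\qquad s,z\in\C_0 .
\]
This kernel is analytic in $s$, and
\begin{equation}\label{eq:Kbound}
K(s,z)^*=K(z,s),\qquad\|K(s,z)\|\le\frac{|s+\bar z|}{2\sqrt{\re s\,\re z}}\,\|W^{-1}\| .
\end{equation}
The following identity is an infinite-interval relative of the Gohberg--Semencul formula \cite{GS}.

\begin{lemma}\label{lem:kernel}
All operators $K(s,z)$ are invertible, $\sup_z\|K(z,z)^{-1}\|<\infty$, and
\begin{equation}\label{eq:kernel}
K(s,s')=K(s,z)K(z,z)^{-1}K(z,s'),\qquad s,s',z\in\C_0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $b(s)=(s-z)/(s+\bar z)$ and $V=W_{b\Id}$. The operator $[N_z\ \,V]:Z\oplus L^2_+\to L^2_+$ is unitary, and $V^*WV=W$. In the corresponding block form, both $W$ and its lower right corner are thus invertible. Hence the Schur complement
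\[
\Delta=N_z^*WN_z-N_z^*WVW^{-1}V^*WN_z
\]
is invertible, and $\|\Delta\|\le\|W\|+\|W\|^2\|W^{-1}\|$. The block inversion formula gives $\Delta^{-1}=N_z^*W^{-1}N_z=K(z,z)$ and
\[
W^{-1}-VW^{-1}V^*=W^{-1}N_z\Delta N_z^*W^{-1}.
\]
Multiply by $E_s^*$ from the left and by $E_{s'}$ from the right. Then \eqref{eq:kernel} follows from $E_s^*V=b(s)E_s^*$ and
\[
1-b(s)\overline{b(s')}=\frac{2\re z\,(s+\overline{s'})}{(s+\bar z)(z+\overline{s'})}.
\]
For $s'=s$, the identity shows that $K(s,z)$ is surjective and $K(z,s)$ is injective. Exchanging $s$ and $z$, we see that both are bijective.
\end{proof}

For $\sigma,\tau>0$ we define symbols $K_{\sigma,\tau}(i\omega)=K(\sigma+i\omega,\tau+i\omega)$ and $H_\sigma=K_{\sigma,\sigma}^{-1}$. The self-adjoint symbols $H_\sigma$ connect $H$ with a constant.

\begin{lemma}\label{lem:path}
The following hold, with limits taken in the supremum norm.
\begin{enumerate}
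\item $K_{\sigma,\tau}\in\cE$ and $H_\sigma\in\cE$ for all $\sigma,\tau>0$.
\item $H_\sigma\to H$ as $\sigma\to0$.
\item $H_\sigma$ converges to an invertible self-adjoint constant as $\sigma\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $W$ is self-adjoint, $W^{-1}$ is a norm limit of polynomials in $W$. By \eqref{eq:Kbound} and Lemma~\ref{lem:kernel}, both $K_{\sigma,\sigma}$ and $H_\sigma$ are bounded uniformly in $\sigma$.

(1) By \eqref{eq:mod} it suffices to show that $i\omega\mapsto E_\sigma^*(P_+T_{H(\cdot+i\omega)})^nE_\tau$ lies in $\cE$ for each $n\ge0$. For a scalar $\alpha\in L^2(\R)$ and $F\in\cE$, let $\alpha\otimes F$ be the function assigning to $\omega$ the operator $v\mapsto\alpha(\cdot)F(i\omega)v$ from $Z$ to $L^2(\R,Z)$. Let $\mathcal M$ be the closed span of these functions in the supremum norm. The constant function $E_\tau$ lies in $\mathcal M$, the projection $P_+$ maps $\mathcal M$ into itself, and $E_\sigma^*P_+$ maps $\mathcal M$ into $\cE$.

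It remains to see that applying $T_{H(\cdot+i\omega)}$ at each $\omega$ maps $\alpha\otimes F$ into $\mathcal M$. We may assume that $\hat\alpha$ has compact support. Partition this support into finitely many sets of diameter at most $\delta$, choose points $i\xi_j$ in them, and let $\alpha=\sum\alpha_j$ be the corresponding decomposition. By Plancherel's theorem the image of $\alpha\otimes F$ differs from $\sum_j\alpha_j\otimes H(\cdot+i\xi_j)F$ by at most
\[
\|\alpha\|_2\|F\|_\infty\sup_{|\xi|\le\delta}\|H(\cdot+i\xi)-H\|_\infty ,
\]
which tends to $0$ with $\delta$.

(2) For $s=\sigma+i\omega$ we have
\[
\|T_HN_s-N_sH(i\omega)\|^2\le\frac1\pi\int\|H(i\xi)-H(i\omega)\|^2\frac{\sigma}{\sigma^2+(\xi-\omega)^2}\dd\xi .
\]
This tends to $0$ uniformly in $\omega$ as $\sigma\to0$. Applying $N_s^*W^{-1}P_+$ gives $\Id-K_{\sigma,\sigma}H\to0$, and hence $H_\sigma-H\to0$.

(3) It suffices to show that $N_s^*W_H^nN_s$ has a norm limit as $\sigma=\re s\to\infty$, uniformly in $\operatorname{Im}s$ and independent of it. This property passes to uniform limits of symbols. By \eqref{eq:chi} we may therefore assume that
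\[
H(i\omega)=\sum_{j=1}^me^{-i\omega r_j}D_j+H_c(i\omega),
\]
where $D_j\in\cL(Z)$ and $H_c^*$ is dominated by a finite measure $\mu$ without atoms. For $I=[0,\sigma^{-1/2}]$, estimate \eqref{eq:rep} gives
\[
\|T_{H_c}\one_I\|^2=\|\one_IT_{H_c^*}\|^2\le\sup_t\mu(I-t)\longrightarrow0 .
\]
Also $\|(1-\one_I)N_s\|=e^{-\sqrt\sigma}$. Hence $T_{H_c}N_s=o(1)$, where $o(1)$ denotes operators whose norm tends to $0$ uniformly in $\operatorname{Im}s$.

Let $(\mathbb S_ru)(t)=u(t-r)$. Since $\|P_+\mathbb S_rN_s\|=e^{\sigma r}$ for $r<0$, we obtain for each fixed $r\ge0$
\[
W_H\mathbb S_rN_s=\sum_{j:\,r+r_j\ge0}\mathbb S_{r+r_j}N_sD_j+o(1).
\]
By induction, $W_H^nN_s=\sum_{r\ge0}\mathbb S_rN_sD_{n,r}+o(1)$, with a finite sum and operators $D_{n,r}$ independent of $s$. As $N_s^*N_s=\Id$ and $\|N_s^*\mathbb S_rN_s\|=e^{-\sigma r}$, we conclude that $N_s^*W_H^nN_s=D_{n,0}+o(1)$.
\end{proof}

Any two of the symbols $H_\sigma$ are congruent through a causal factor with causal inverse. This will replace a factorisation of $H$.

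\begin{proposition}\label{prop:congruence}
For $\sigma,\tau>0$ there is a symbol $\Theta$ with $\Theta,\Theta^{-1}\in\cE\cap H^\infty$ and $\Theta^*H_\sigma\Theta=H_\tau$.
\end{proposition}
\begin{proof}
For $\re s\ge0$ put
\[
\Theta(s)=K(s+\sigma,1)K(s+\tau,1)^{-1}=K(s+\sigma,s+\tau)K(s+\tau,s+\tau)^{-1},
\]
where the second equality is \eqref{eq:kernel}. The first expression is analytic near $\overline{\C_0}$. The second is bounded on $\overline{\C_0}$ by \eqref{eq:Kbound} and Lemma~\ref{lem:kernel}, and on $i\R$ it equals $K_{\sigma,\tau}H_\tau\in\cE$. The inverse is obtained by exchanging $\sigma$ and $\tau$. Finally, \eqref{eq:kernel} gives $H_\sigma^{-1}=K_{\sigma,\tau}H_\tau K_{\sigma,\tau}^*=\Theta H_\tau^{-1}\Theta^*$.
\end{proof}

We can now solve strict quadratic frequency-domain inequalities within $\cB_+$. The use of definite subspaces of an indefinite form follows the approach of Ball and Helton, as presented in \cite{Fr}.

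\begin{proposition}\label{prop:IQC}
Let $H=H^*\in\cE$ act on $Z=Z_1\oplus Z_2$, with upper left block $H_{11}\ge0$. If the inequality
\begin{equation}\label{eq:IQC}
\col Q\Id^*H\col Q\Id\ll0
\end{equation}
has a solution $Q\in H^\infty$, then it has a solution in $\cB_+$.
\end{proposition}
\begin{proof}
Choose $\varepsilon>0$ such that $Q$ still solves \eqref{eq:IQC} for $H+3\varepsilon\Id$. The space $L^2_+(Z)$ is the direct sum of the closed subspaces
\[
\cP_0=L^2_+(Z_1)\oplus\{0\},\qquad\cN_0=\big\{\col{T_Qw}{w}:w\in L^2_+(Z_2)\big\}.
\]
Let $H'$ be any self-adjoint symbol with $H+\varepsilon\Id\le H'\le H+3\varepsilon\Id$. The form $[z,z']=\ip{W_{H'}z}{z'}$ is uniformly positive on $\cP_0$ and uniformly negative on $\cN_0$. For $p$ in a uniformly positive and $n$ in a uniformly negative subspace we have
\begin{equation}\label{eq:angle}
c\big(\|p\|^2+\|n\|^2\big)\le[p,p]-[n,n]=\re[p+n,p-n]\le\|W_{H'}(p+n)\|\,\|p-n\|
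\end{equation}
with some $c>0$. Thus the self-adjoint operator $W_{H'}$ is bounded below, and hence invertible.

In particular the preceding results apply to $\widetilde H=H+2\varepsilon\Id$. By Lemma~\ref{lem:path}(2) we may fix $\sigma$ so small that $H':=\widetilde H_\sigma$ lies in the range above. Let $Z_+$ and $Z_-$ be the positive and negative spectral subspaces of the constant in Lemma~\ref{lem:path}(3). Fix $\tau$ so large that $\widetilde H_\tau$ is uniformly positive on $Z_+$ and uniformly negative on $Z_-$. With $\Theta$ from Proposition~\ref{prop:congruence}, $L^2_+(Z)$ is also the direct sum of the closed subspaces
\[
\cP=T_\Theta L^2_+(Z_+),\qquad\cN=T_\Theta L^2_+(Z_-).
\]
Since $\Theta^*H'\Theta=\widetilde H_\tau$, the form is uniformly positive on $\cP$ and uniformly negative on $\cN$.

We claim that $L^2_+(Z)$ is the direct sum of $\cP_0$ and $\cN$. By \eqref{eq:angle} this sum is direct and closed. If it were a proper subspace, the invertibility of $W_{H'}$ would give $z\neq0$ with $[z,\cdot\,]=0$ on $\cP_0+\cN$. Writing $z=p+n$ with $p\in\cP$ and $n\in\cN$, and using $[z,n]=0$, we get $[z,z]=[p,p]-[n,n]>0$. Writing $z=p_0+n_0$ with $p_0\in\cP_0$ and $n_0\in\cN_0$, and using $[z,p_0]=0$, we get $[z,z]=[n_0,n_0]-[p_0,p_0]<0$. This contradiction proves the claim.

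Write $\Theta|_{Z_-}=\col{\Theta_1}{\Theta_2}$ with respect to $Z_1\oplus Z_2$. The claim says that $W_{\Theta_2}:L^2_+(Z_-)\to L^2_+(Z_2)$ is bijective. Its inverse commutes with right shifts, so $\Theta_2$ has an inverse in $H^\infty$. Moreover $\Theta_2^{-1}=(\Theta_2^*\Theta_2)^{-1}\Theta_2^*\in\cE$. Hence $Q'=\Theta_1\Theta_2^{-1}$ lies in $\cE\cap H^\infty$. As $\Theta_2^{-1}$ maps into $Z_-$,
\[
\col{Q'}\Id^*H\col{Q'}\Id\le\col{Q'}\Id^*H'\col{Q'}\Id=(\Theta_2^{-1})^*\widetilde H_\tau\Theta_2^{-1}\ll0 .
\]
By Lemma~\ref{lem:dense}, a sufficiently close element of $\cB_+$ also solves \eqref{eq:IQC}.
\end{proof}

\begin{theorem}\label{thm:Hinf}
Let $\G_1,\G_2,\G_3$ be the transfer functions of BIBO and LILO stable system nodes with compatible separable Hilbert input and output spaces, or more generally symbols in $\cB$. Then
\[
\inf_{Q\in\cB_+}\|\G_1+\G_2Q\G_3\|_\infty=\inf_{Q\in H^\infty}\|\G_1+\G_2Q\G_3\|_\infty .
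\]
\end{theorem}
\begin{proof}
By scaling it suffices to show the following: if $R=\G_1+\G_2Q\G_3$ satisfies $\|R\|_\infty<1$ for some $Q\in H^\infty$, then it does so for some $Q\in\cB_+$. Replace $\G_1$ by $[\G_1\ \,0]$ and $\G_3$ by $[\G_3\ \,\varepsilon\Id]$. For small $\varepsilon>0$ the given $Q$ remains a solution, and every solution of the new problem solves the old one. We may thus assume that $P:=\G_3\G_3^*\gg0$.

The symbols $F=\G_1\G_3^*P^{-1}$ and $\Delta=\Id-\G_1\G_1^*+FPF^*$ lie in $\cE$. For every $Q$,
\[
\Id-RR^*=\Delta-(\G_2Q+F)P(\G_2Q+F)^* .
\]
The existence of a solution forces $\Delta\gg0$. Hence $\|R\|_\infty<1$ is equivalent to $\|\Delta^{-1/2}(\G_2Q+F)P^{1/2}\|_\infty<1$, and therefore to
\[
(\G_2Q+F)^*\Delta^{-1}(\G_2Q+F)-P^{-1}\ll0 .
\]
This is \eqref{eq:IQC} for a symbol $H\in\cE$ with $H_{11}=\G_2^*\Delta^{-1}\G_2\ge0$. Proposition~\ref{prop:IQC} completes the proof.
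\end{proof}

\begin{remark}
For finite-dimensional input and output spaces, BIBO and LILO stability coincide \cite[Cor.~4.4]{SW}. In that case the theorem applies to all BIBO stable data. Taking $\G_2$ and $\G_3$ to be identities gives a Nehari theorem: every $F\in\cB$ has the same distance to $\cB_+$ as to $H^\infty$.
\end{remark}

\section{From energy estimates to amplitude estimates}
Theorem~\ref{thm:Hinf} concerns nearly optimal solutions. To treat exact minimisers we convert $L^2$-estimates into pointwise ones. The idea of commuting with slowly varying weights is familiar from non-commutative Wiener lemmas, see Sj\"ostrand \cite{Sj} and Kurbatov \cite{Kur}. We apply it twice, on the real line and on the group generated by the delays. For a measure $\mu$ and a function $\psi$ put
\[
(\Gamma_\mu\psi)(t)=\int|\psi(t+r)-\psi(t)|\dd\mu(r).
\]

\begin{lemma}\label{lem:weight}
Let $\mathbb G$ be either $\R$ with Lebesgue measure or a countable subgroup of $\R$ with counting measure. Let $\mu$ be a finite positive symmetric measure on $\mathbb G$ and let $\varepsilon>0$. Then there is an even, bounded, integrable Borel function $\psi\ge0$ on $\mathbb G$ with $\psi(0)\ge1$ and $\Gamma_\mu\psi\le\varepsilon\psi$. If $\mathbb G=\R$, then $\psi$ can be chosen strictly positive.
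\end{lemma}
\begin{proof}
Given $\delta>0$, write $\mu=\mu_0+\mu_1$ with positive symmetric summands, where $\mu_1(\mathbb G)\le\delta$ and $\mu_0$ is carried by a bounded interval, respectively by a finite set $\{r_1,\dots,r_m\}$. In the first case put $\psi_0(t)=e^{-\alpha|t|}$. In the second case let $\psi_0(t)$ be the sum of $e^{-\alpha\sum|n_j|}$ over all $n\in\mathbb Z^m$ with $\sum n_jr_j=t$. For small $\alpha>0$ we have $|\psi_0(t+r)-\psi_0(t)|\le\delta\psi_0(t)$ for all $t$ and all $r$ in the set carrying $\mu_0$. The function
\[
\psi=\sum_{k\ge0}(2\delta)^{-k}\mu_1^{*k}*\psi_0\ge\psi_0
\]
is even, bounded and integrable. It inherits this inequality and satisfies $\mu_1*\psi\le2\delta\psi$. Hence $\Gamma_\mu\psi\le\delta\mu(\mathbb G)\psi+\mu_1*\psi+\delta\psi\le\delta(\mu(\mathbb G)+3)\psi$, and it remains to choose $\delta$ small.
\end{proof}

\begin{proposition}\label{prop:amp}
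Let $F$ be a BIBO symbol with $F_\sg=0$ and let $\gamma>0$. There is a finite positive measure $\nu$ with $\nu_\sg=0$, depending only on $F$ and $\gamma$, with the following properties.
\begin{enumerate}
\item Let $\Omega\subset\R$ be measurable. Suppose that $\|\one_\Omega T_{F'}u\|_2\ge\gamma\|u\|_2$ for $F'\in\{F,F_\di\}$ and all $u\in L^2(\Omega,U)$. Then $|u|^2\le\nu*|\one_\Omega T_Fu|^2$ a.e.\ for all $u\in L^2(\Omega,U)$.
\item Suppose that $Y=U$ and $\re F'\ge\gamma\Id$ for $F'\in\{F,F_\di\}$. If $u\in L^2(\R,U)$ and $f\in L^2(\R)$ satisfy $\re\ip{(T_Fu)(t)}{u(t)}\le|f(t)|\,\|u(t)\|$ a.e., then $|u|^2\le\nu*|f|^2$ a.e.
\end{enumerate}
If $F\in\cA$, the assumptions on $F_\di$ follow from those on $F$.
\end{proposition}
\begin{proof}
The last assertion holds because $T_{F_\di}$ is then a strong limit of operators $\mathbb M_{\omega_n}^*T_F\mathbb M_{\omega_n}$, by Lemma~\ref{lem:high}.

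In case (1) put $f=|\one_\Omega T_Fu|$. Let $\psi\ge0$ be a bounded Borel function and $\phi=\sqrt\psi$. In both cases, applying the assumed lower bound to $\phi u$ gives
\begin{equation}\label{eq:local}
\gamma\|\phi u\|_2\le\|\phi f\|_2+\|\phi T_Fu-T_{F'}(\phi u)\|_2,\qquad F'\in\{F,F_\di\}.
\end{equation}
Let $\mu=\mu_\di+a(t)\dd t$ be a symmetric measure dominating $F$. Put $p=|u|^2$ and $q=|f|^2$. By \eqref{eq:rep} and $|\phi(t)-\phi(t')|^2\le|\psi(t)-\psi(t')|$,
\[
\|\phi T_Fu-T_F(\phi u)\|_2^2\le\iint|\phi(t)-\phi(t-r)|^2p(t-r)\dd\mu(r)\dd t\le\int p\,\Gamma_\mu\psi .
\]
The same holds for $F_\di$ and $\mu_\di$, and $|T_{F_\ac}u|^2\le a*p$. With $c=3/\gamma^2$, the two inequalities \eqref{eq:local} therefore imply
\begin{align}
\int\psi p&\le c\int\psi q+c\int p\,\Gamma_\mu\psi,\label{eq:large}\\
\int\psi p&\le c\int\psi\,(q+a*p)+c\int p\,\Gamma_{\mu_\di}\psi.\label{eq:small}
\end{align}

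We use Lemma~\ref{lem:weight} with $\varepsilon=1/(2c)$. For $\mu$ on $\R$ it gives a function $\psi_1>0$. Inserting its translates into \eqref{eq:large} and absorbing the last term, we get
\begin{equation}\label{eq:averages}
\psi_1*p\le2c\,\psi_1*q .
\end{equation}
For $\mu_\di$, on the group generated by its atoms, the lemma gives the weights of a finite symmetric discrete measure $\varsigma\ge\delta_0$. For every Borel set $E$, the function $\psi=\varsigma*\one_E$ satisfies $\Gamma_{\mu_\di}\psi\le\varepsilon\psi$ by the triangle inequality. So \eqref{eq:small} yields $\int_E\varsigma*p\le2c\int_E\varsigma*(q+a*p)$, and consequently
\begin{equation}\label{eq:pointwise}
p\le\varsigma*p\le2c\,\varsigma*(q+a*p)\quad\text{a.e.}
\end{equation}

Since $\psi_1>0$, we can choose $M$ so large that $\kappa=2c\,\varsigma*\max\{a-M\psi_1,0\}$ has $\|\kappa\|_1\le\frac12$. Then \eqref{eq:averages} and \eqref{eq:pointwise} give $p\le\nu_0*q+\kappa*p$, where $\nu_0=2c\,\varsigma+4c^2M(\varsigma*\psi_1)\dd t$. We iterate this inequality. As $\kappa^{*n}*p\to0$ in $L^1$, we obtain $p\le\nu*q$ with $\nu=\sum_{n\ge0}\kappa^{*n}*\nu_0$.
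\end{proof}

\section{LILO stability and linear quadratic control}
Let $\rho>0$, let $\Omega=[0,h)$ with $0<h\le\infty$, and let $\mathcal K\subset U$ be a closed convex set containing $0$. For a reference $r\in L^2(\Omega,Y)$ let $u_r$ be the unique minimiser of
\[
\int_\Omega\rho\|u(t)\|^2+\|(T_\G u)(t)-r(t)\|^2\dd t
\]
among all $u\in L^2(\Omega,U)$ with values in $\mathcal K$.

\begin{theorem}\label{thm:LQ}
Let $\Sigma(A,B,C,\G)$ be a BIBO stable system node with separable Hilbert input and output spaces and $\G_\sg=0$. Then the following are equivalent.
\begin{enumerate}
\item The node is LILO stable.
\item For $h=\infty$, $\mathcal K=U$ and some $\rho>0$, there is $c>0$ such that $\|u_r\|_\infty\le c\|r\|_\infty$ for all $r\in L^2\cap L^\infty$.
\item For every $\rho>0$ there is a finite positive measure $\nu$ such that for all $h$, all $\mathcal K$ and all $r,r'\in L^2(\Omega,Y)$
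\[
|u_r-u_{r'}|^2\le\nu*|r-r'|^2\quad\text{a.e.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1)$\Rightarrow$(3). Let $e_r=\one_\Omega(r-T_\G u_r)$. Optimality means that
\[
\re\ip{\rho u_r-T_\G^*e_r}{v-u_r}_{L^2}\ge0
\]
for all feasible $v$. Take $v=u_{r'}$ on an arbitrary measurable set and $v=u_r$ elsewhere. Add the corresponding inequality with $r$ and $r'$ exchanged. For $u=u_r-u_{r'}$ and $e=e_r-e_{r'}$ this shows that $\re\ip{\rho u-T_\G^*e}{u}_U\le0$ a.e. By the definition of $e$ we also have $\ip{T_\G u+e}{e}_Y=\ip{r-r'}{e}_Y$ a.e. Hence
\[
\re\ip{T_Fw}{w}\le|r-r'|\,|w|\quad\text{a.e.},\qquad w=\begin{bmatrix}u\\e\end{bmatrix},\quad F=\begin{bmatrix}\rho\Id&-\G^*\\\G&\Id\end{bmatrix}.
\]
By (1) we have $F\in\cA$, and $\re F\ge\min\{\rho,1\}\Id$. Proposition~\ref{prop:amp}(2) gives (3).

(3)$\Rightarrow$(2). Take $r'=0$.

(2)$\Rightarrow$(1). Let $r\in L^2(\R,Y)$ be bounded. The minimiser of $\rho\|u\|_2^2+\|T_\G u-r\|_2^2$ over $L^2(\R,U)$ is $T_Mr$, where $M=(\rho\Id+\G^*\G)^{-1}\G^*$. The minimiser $u_n$ over $L^2([-n,\infty),U)$ is the orthogonal projection of $T_Mr$ onto that subspace, for the inner product defined by $\rho\Id+T_\G^*T_\G$. Thus $u_n\to T_Mr$ in $L^2$. By causality, time invariance and (2), we have $\|u_n\|_\infty\le c\|r\|_\infty$. Hence $M$ is BIBO.

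The symbol
\[
N=\Id-\G M=\rho(\rho\Id+\G\G^*)^{-1}
\]
is BIBO and self-adjoint, so it lies in $\cB$. Since $\rho M^*=N\G$ is BIBO, also $M\in\cB$. From \eqref{eq:prod} we get $N_\sg=-\G_\di M_\sg$ and $\rho M_\sg^*=N_\sg\G_\di$. As $N_\sg$ is self-adjoint, these combine to $(\rho\Id+\G_\di\G_\di^*)N_\sg=0$. Therefore $N_\sg=0$, that is, $N\in\cA$. Because $N\gg0$, Proposition~\ref{prop:amp}(1) with $\Omega=\R$ shows that $N^{-1}$ is BIBO. So $\G^*=\rho MN^{-1}$ is BIBO, which means that $\G$ is LILO.
\end{proof}

\begin{remark}\label{rem:WP}
The assumption $\G_\sg=0$ cannot be dropped. There is a symmetric, compactly supported probability measure $\lambda$ for which $\delta_0+\lambda*\lambda$ has no inverse among the finite measures \cite[Sec.~5.3]{Rud}. Let $\G$ be the Laplace transform of a translate of $\lambda$ carried by $[0,\infty)$. Then $\G\in\cB_+$, but $(1+|\G|^2)^{-1}$ is not BIBO. By the first part of the proof of (2)$\Rightarrow$(1), statement (3) fails for $\rho=1$. Likewise, $1+|\G|^2$ has no spectral factor with a BIBO stable inverse. Theorem~\ref{thm:Hinf} nevertheless applies to this system.
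\end{remark}

\section{Spectral factorisation and the Riccati equation}
If there is no singular continuous part, the kernel of Section~\ref{sec:Hinf} yields an exact factorisation. Indefinite symbols are allowed.

\begin{theorem}\label{thm:fact}
Let $H=H^*\in\cA$ be $\cL(U)$-valued. Then $W_H$ is invertible if and only if
\[
H=\Xi^*S\,\Xi\qquad\text{with}\quad\Xi,\Xi^{-1}\in\cA_+,\quad\Xi(\infty)=\Id,
\]
and an invertible $S=S^*\in\cL(U)$. In particular, this factorisation exists if $H\gg0$. If $H_\di$ is constant, then $S=H_\di$.
\end{theorem}
\begin{proof}
If the factorisation exists, then $W_H=W_\Xi^*SW_\Xi$ is invertible. Conversely, let $W=W_H$ be invertible. Proposition~\ref{prop:amp}(1) with $\Omega=[0,\infty)$ gives
\begin{equation}\label{eq:Winv}
|W^{-1}w|^2\le\nu*|w|^2,\qquad w\in L^2_+,
\end{equation}
with $\nu_\sg=0$. Being self-adjoint, $W^{-1}$ is therefore also bounded in the $L^1$-norm. Put $\Theta(s)=K(s,1)$. By Lemma~\ref{lem:kernel} this function is analytic and has invertible values.

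We first show that $\Theta$ is LILO. By the $L^1$-bound, $K(\tau,1)=K(1,\tau)^*$ is bounded for $\tau\ge1$. For $v\in U$, the vectors $v_\tau=K(\tau,\tau)^{-1}K(\tau,1)v$ thus satisfy $\|v_\tau\|\le c\|v\|$. By \eqref{eq:kernel},
\[
\Theta(s)v=K(s,\tau)v_\tau=\frac{s+\tau}{\tau}\,\hat x_\tau(s),\qquad x_\tau:=W^{-1}(\tau E_\tau v_\tau).
\]
As $\|x_\tau\|_1\le c'\|v\|$, letting $\tau\to\infty$ shows that $\Theta\in H^\infty$. For $w\in C_c^\infty(\R,U)$, Plancherel's theorem and \eqref{eq:Winv} give
\begin{align*}
|\ip{(T_{\Theta^*}w)(0)}{v}|&=\lim_{\tau\to\infty}|\ip{w}{x_\tau}_{L^2}|=\lim_{\tau\to\infty}|\ip{W^{-1}P_+w}{\tau E_\tau v_\tau}_{L^2}|\\
&\le c\|v\|\lim_{\tau\to\infty}\int_0^\infty\tau e^{-\tau t}(\nu*|w|^2)^{1/2}(t)\dd t\\
&=c\|v\|\,(\nu*|w|^2)^{1/2}(0).
\end{align*}
So $c^2\nu$ dominates $\Theta^*$. Hence $\Theta$ is LILO and $\Theta_\sg=0$.

Next, \eqref{eq:kernel} gives $K(s,s)=\Theta(s)K(1,1)^{-1}\Theta(s)^*$. The analytic function
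\[
\Upsilon(s):=\Theta(s)^{-1}=K(1,1)^{-1}\Theta(s)^*K(s,s)^{-1}
\]
is therefore bounded on $\C_0$. By Lemma~\ref{lem:path}(2) its boundary symbol is
\begin{equation}\label{eq:Ups}
\Upsilon=K(1,1)^{-1}\Theta^*H .
\end{equation}
It follows that $\Upsilon$ is BIBO and $\Upsilon_\sg=0$.

To see that $\Theta$ is also BIBO, apply Lemma~\ref{lem:high} to the LILO symbols $\Theta$ and $\Upsilon^*$. From $\ip{\Theta v}{\Upsilon^*v'}=\ip v{v'}$ we obtain $\Upsilon_\di\Theta_\di=\Id$ on $i\R$, and hence on $\C_0$. The operator $\Upsilon_\di(\infty)=\Upsilon(\infty)$ has the inverse $\Theta(\infty)$, so $\Upsilon_\di(s)$ is invertible for large $\re s$. Thus $\Theta_\di\Upsilon_\di=\Id$ holds there, and everywhere by the identity theorem. Both $T_\Upsilon$ and $T_{\Upsilon_\di}$ are therefore bounded below. Proposition~\ref{prop:amp}(1) with $\Omega=\R$ shows that $\Theta=\Upsilon^{-1}$ is BIBO.

We have proved that $\Theta\in\cA_+$. By \eqref{eq:Ups}, also $\Upsilon\in\cA_+$, and $H=\Upsilon^*K(1,1)\Upsilon$. It remains to put $\Xi=\Upsilon(\infty)^{-1}\Upsilon$ and $S=\Upsilon(\infty)^*K(1,1)\Upsilon(\infty)$.

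Finally, \eqref{eq:prod} gives $\Xi_\di^*S=H_\di(\Xi^{-1})_\di$. If $H_\di$ is constant, the impulse response of this symbol is carried by both $(-\infty,0]$ and $[0,\infty)$. Hence $\Xi_\di=\Xi(\infty)=\Id$ and $S=H_\di$.
\end{proof}

BIBO stability of the plant alone is again not enough. In Example~\ref{ex:gap}, the function $(1+\|\G_0(i\omega)\|^2)\cos\frac\omega2$ has different mean values on the two half-lines. So the Popov function $1+\G_0^*\G_0$ is not the Fourier transform of a finite measure, and it has no BIBO stable spectral factor.

Staffans \cite{St97} and Weiss and Weiss \cite{WW} derived the Riccati equation for stable regular systems under the assumption that the spectral factor is regular, which can fail \cite{WW}. Theorem~\ref{thm:fact} provides this regularity from properties of the plant. We follow their construction and include the short argument, since $B$ need not be admissible here.

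Let $X$ be a Hilbert space and let $C$ be infinite-time $L^2$-observation-admissible. Thus $x\mapsto C\mathbb T(\cdot)x$ extends to a bounded operator $\Psi:X\to L^2_+$. For $J=J^*\in\cL(Y)$ consider the cost $\ip{Jy}{y}_{L^2}$, where $y=\Psi x_0+T_\G u$ and $u\in L^2_+$. A penalty on $u$ is included by making $u$ a component of the output. Put $H=\G^*J\G$. If $W_H$ is invertible, the cost has the unique stationary point $u_*=-W_H^{-1}W_\G^*J\Psi x_0$, which is the minimiser if $H\gg0$. Its cost is $\ip{\Pi x_0}{x_0}$ for a self-adjoint $\Pi\in\cL(X)$.

\begin{corollary}\label{cor:Riccati}
In this setting let the node be BIBO and LILO stable with $\G_\sg=0$, and let $W_H$ be invertible. Put $D=\G(\infty)$ and take $\Xi$ and $S$ from Theorem~\ref{thm:fact}. Then
\[
\ip{B_w^*\Pi x}{v}:=\lim_{\lambda\to+\infty}\ip{\Pi x}{\lambda(\lambda\Id-A)^{-1}Bv},\qquad x\in X_1,\ v\in U,
\]
defines an operator $B_w^*\Pi\in\cL(X_1,U)$. With $L=-S^{-1}(B_w^*\Pi+D^*JC)$ we have
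\begin{equation}\label{eq:ARE}
\ip{Ax}{\Pi x'}+\ip{\Pi x}{Ax'}+\ip{JCx}{Cx'}=\ip{SLx}{Lx'},\qquad x,x'\in X_1 .
\end{equation}
The control $u_*$ is generated by unity feedback around the system node $\Sigma(A,B,L,\Id-\Xi)$. The closed-loop transfer functions $\Xi^{-1}$ and $\G\Xi^{-1}$, from an input disturbance to $u$ and to $y$, are BIBO and LILO stable. If $\G_\di=D$, then $S=D^*JD$.
\end{corollary}
\begin{proof}
Let $\Psi_L=-S^{-1}(W_\Xi^*)^{-1}W_\G^*J\Psi$. From $W_H=W_\Xi^*SW_\Xi$ we get
\begin{equation}\label{eq:loop}
u_*=\Psi_Lx_0+T_{\Id-\Xi}u_*,\qquad\Pi=\Psi^*J\Psi-\Psi_L^*S\Psi_L .
\end{equation}
Like $\Psi$, the operator $\Psi_L$ intertwines $\mathbb T$ with the left shift on $L^2_+$. It therefore maps $X_1$ boundedly into the Sobolev space $H^1((0,\infty),U)$. So there is $L\in\cL(X_1,U)$, to be identified below, with $\Psi_Lx=L\mathbb T(\cdot)x$ for $x\in X_1$. Differentiating $\ip{\Pi\mathbb T(t)x}{\mathbb T(t)x'}$ at $t=0$ gives \eqref{eq:ARE}.

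For large $\lambda>0$ let $x_\lambda=(\lambda\Id-A)^{-1}Bv$ and $e_\lambda(t)=\one_{(-\infty,0)}(t)e^{\lambda t}v$. In the time domain, \eqref{eq:transfer} says that $\Psi x_\lambda=P_+T_\G e_\lambda$. By causality,
\[
W_\G^*J\Psi x_\lambda=P_+T_He_\lambda=W_\Xi^*SP_+T_\Xi e_\lambda .
\]
Hence $\Psi_Lx_\lambda=-P_+T_\Xi e_\lambda=P_+T_{\Id-\Xi}e_\lambda$. This is \eqref{eq:transfer} for $L$ and $\Id-\Xi$. Together with \eqref{eq:loop} it proves the assertions on the feedback loop. It also gives
\[
\ip{\Pi x}{\lambda x_\lambda}=\int_{-\infty}^0\lambda e^{\lambda t}\ip{z(t)}{v}\dd t,\qquad z:=T_{\G^*}J\Psi x+T_{\Xi^*}S\Psi_Lx ,
\]
and $z=0$ on $(0,\infty)$ by the definition of $\Psi_L$.

For $x\in X_1$, the functions $\Psi x$ and $\Psi_Lx$ are bounded, and continuous apart from jumps of size $Cx$ and $Lx$ at $0$. Apply \eqref{eq:rep} to the BIBO symbols $\G^*$ and $\Xi^*$. By dominated convergence, $z$ has one-sided limits at $0$ and $z(0+)-z(0-)=D^*JCx+SLx$. Therefore $B_w^*\Pi x=z(0-)=-D^*JCx-SLx$, as claimed. Finally, $\G_\di=D$ implies $H_\di=D^*JD$ by \eqref{eq:prod}.
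\end{proof}

\section{Outlook}
On separable Hilbert spaces, the systems that are both BIBO and LILO stable form a self-dual class within which model matching loses no $H^\infty$ performance. If singular continuous parts are excluded, linear quadratic control can also be carried out within this class. Both statements fail for the class of all BIBO stable systems. For finite-dimensional inputs and outputs the two classes coincide, which explains why the role of LILO stability is not visible there.

Several questions remain. Theorem~\ref{thm:Hinf} does not assert that the infimum over $\cB_+$ is attained, and it gives no bound for the BIBO gain of a nearly optimal $Q$. We do not know whether the implication (2)$\Rightarrow$(1) of Theorem~\ref{thm:LQ} holds when $\G_\sg\neq0$. For unstable plants, Theorem~\ref{thm:Hinf} applies once a doubly coprime factorisation over $\cB_+$ has reduced the problem to model matching with data in $\cB_+$. It would be useful to have state-space conditions for such a factorisation.

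\end{document}
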